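# A 1.303-Approximation for Two-stage Stochastic Min-Cut, and a Factor Below 2 for the Robust Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage min-cut problems in undirected graphs with an explicit list of scenarios, each having one terminal and its own inflation factor. For the stochastic version we obtain a deterministic $\rho$-approximation, where $\rho=1.3020\ldots$ is the reciprocal of the positive root of $2(1-\tau)e^{\tau}=1$. The best previous factor known to us is 4, due to Golovin, Goyal, Polishchuk, Ravi and Sysikaski. For the robust version we show that their 2-approximation algorithm is in fact a $23/12$-approximation.

The stochastic algorithm solves a surrogate problem of Golovin et al. exactly, using $k+1$ maximum flow computations for $k$ scenarios. The analysis represents an optimal solution by a truncated tree metric and maps this metric into $\ell_1$. The factor $\rho$ is tight for the algorithm, even on cycles with a uniform inflation factor.

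## 1 Introduction

In a two-stage min-cut problem, a terminal must be separated from a root, but its identity is revealed only after some edges have been bought. Edges bought later have inflated prices. Dhamdhere et al. [1] gave logarithmic approximations for both the worst-case and the expected cost. Golovin et al. [2] reduced these factors to 2 and 4, respectively.

The algorithms of [2] separate some terminals completely in the first stage and charge every other terminal its minimum cut in the original graph. An optimal solution may do better by buying edges that help many terminals without separating any of them. We determine exactly how much is lost by ignoring such partial help in the stochastic problem. We also show that the loss is less than a factor of 2 in the robust problem.

### 1.1 Model and Notation

The input is an undirected graph $G=(V,E)$ with costs $c:E\to\mathbb R_{\ge0}$, a root $r$, and $k$ scenarios. Scenario $i\in[k]$ has a terminal $t_i\ne r$ and an inflation factor $\sigma_i>0$. For $U\subseteq V$, let $\delta(U)$ be the set of edges with exactly one end in $U$.

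If $F\subseteq E$ is bought in the first stage, the cheapest recourse in scenario $i$ costs $\sigma_i\lambda_i^F$, where
$$\lambda_i^F=\min\{c(\delta(U)\setminus F): t_i\in U\subseteq V\setminus\{r\}\}.$$
We write $\lambda_i=\lambda_i^\emptyset$. Since the recourse is a minimum cut computation, we identify a solution with its first stage $F$.

**Robust Min-Cut, $(\Pi_{RMC})$.** Minimize $c(F)+\max_i\sigma_i\lambda_i^F$.

**Stochastic Min-Cut, $(\Pi_{SMC})$.** Scenario $i$ also has a probability $p_i>0$. With $w_i=p_i\sigma_i$, minimize $c(F)+\sum_i w_i\lambda_i^F$.

In each problem, $\mathsf{OPT}$ denotes the optimal value.

The function $2(1-\tau)e^\tau$ is strictly decreasing on $[0,1]$. Throughout, $\tau$ and $\rho$ are defined by
$$2(1-\tau)e^\tau=1,\qquad \tau\in(0,1),\qquad \rho=1/\tau. \tag{1.1}$$
Direct evaluation gives $0.768<\tau<0.7681$, so $\rho<1.303$.

### 1.2 Our Contributions

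All results concern the model of Section 1.1, which is the model of [2].

1. Our main result is a $\rho$-approximation for $\Pi_{SMC}$ (Theorem 3.3), improving the factor 4 of [2]. That factor is the product of a loss of 2 in passing to a surrogate integer program and a loss of 2 in rounding. The second loss is easily removed, because the surrogate is a minimum cut problem. The substance of the result is that the first loss is at most $\rho$.

2. The factor $\rho$ is exact for both the surrogate and the algorithm (Theorem 3.5). This is a statement about the method and is not a hardness result.

3. For $\Pi_{RMC}$ with arbitrary scenario-dependent inflation factors, we improve the factor 2 of [2] to $23/12$ (Theorem 2.4). The algorithm is unchanged.

Both upper bounds exploit the nesting of the optimal recourse cuts. If one such cut lies inside another, the outer terminal can be separated by a set that avoids the inner cut. This limits how much a single first-stage edge can help a long chain of scenarios. We do not consider the shortest path problems of [2].

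### 1.3 Related Work

Approximation algorithms for two-stage stochastic combinatorial problems were developed by Ravi and Sinha [12] and Immorlica et al. [8]. The demand-robust model is due to Dhamdhere et al. [1]. For robust min-cut, Golovin, Goyal and Ravi [3] obtained the factor $1+\sqrt2$, and Polishchuk and Sysikaski [11] obtained 2 for uniform inflation. The paper [2] allows scenario-dependent inflation and also treats the stochastic problem. Khandekar et al. [10] showed that robust min-cut is APX-hard.

Gupta, Nagarajan and Ravi [5] treat implicitly given scenarios with many terminals, and Gupta, Nagarajan and Vazirani [6] treat more than two stages. Hershkowitz, Ravi and Singla [7] use the surrogate of [2] to obtain a $4/(1-1/e)$-approximation for a more general, expected-maximum objective. Rebennack, Prokopyev and Singh [13] study formulations, complexity and decomposition algorithms for a related two-stage $s$–$t$ cut model.

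We take the robust algorithm and the stochastic surrogate from [2]. The use of laminar recourse cuts comes from [3, 2], where it is derived from Gomory–Hu trees [4]. The threshold distribution in Section 2 and the exponential function in Section 3 are patterned on the randomized ski-rental strategy of Karlin et al. [9].

**Outline.** Section 2 establishes the structure of recourse cuts and proves the robust bound. Section 3 contains the stochastic algorithm, its analysis and the tight example.

## 2 Two-stage Robust Min-Cut

Figure 1 recalls the algorithm of [2].

> **Algorithm $\mathcal A_{\mathsf{RMC}}$**
>
> 1. Order the scenarios so that $\sigma_1\lambda_1\ge\dots\ge\sigma_k\lambda_k$.
> 2. For $j=0,\dots,k$, let $F_j$ be a minimum cut separating $\{t_1,\dots,t_j\}$ from $r$, with $F_0=\emptyset$.
> 3. Return the $F_j$ with the smallest robust objective value.

**Fig. 1** The algorithm of Golovin et al. for robust min-cut.

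### 2.1 Structure of the Recourse Cuts

This subsection applies to both problems. Fix any $F\subseteq E$ and put $b(U)=c(\delta(U)\setminus F)$. Call $U$ *admissible for $i$* if $t_i\in U\subseteq V\setminus\{r\}$. Let $U_i$ be an inclusion-minimal minimizer of $b$ among the sets admissible for $i$, so that $b(U_i)=\lambda_i^F$. Let $\mathcal L$ be the family of distinct sets among $U_1,\dots,U_k$. The following fact is standard.

**Lemma 2.1** *The family $\mathcal L$ is laminar, and $U_i$ is its smallest member containing $t_i$.*

*Proof* Suppose $t_j\in U_i$. Then $U_i\cup U_j$ is admissible for $i$, so $b(U_i\cup U_j)\ge b(U_i)$. Submodularity of $b$ gives $b(U_i\cap U_j)\le b(U_j)$. Since $U_i\cap U_j$ is admissible for $j$, minimality gives $U_j\subseteq U_i$. This also proves the second assertion.

Now suppose $t_j\notin U_i$ and $t_i\notin U_j$. Every undirected cut function satisfies
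$$b(U_i\setminus U_j)+b(U_j\setminus U_i)\le b(U_i)+b(U_j).$$
The two differences are admissible for $i$ and $j$, respectively, so both are minimizers. Minimality gives $U_i\cap U_j=\emptyset$. □

### 2.2 Analysis with a Random Threshold

Let $F$ be optimal for $\Pi_{RMC}$, and let $C=\max_i\sigma_i\lambda_i^F$. If $C=0$, then $F$ separates all terminals from $r$, and $F_k$ is optimal. We therefore assume $C>0$.

Put $\mu_i=\sigma_i\lambda_i/C$ and $S_\beta=\{t_i:\mu_i>\beta\}$. The algorithm tries $S_\beta$ for every $\beta>0$. Hence its cost is at most
$$c(\delta(X))+\beta C\qquad\text{for every }X\text{ with }S_\beta\subseteq X\subseteq V\setminus\{r\}. \tag{2.1}$$
The analysis in [2] takes $\beta=2$. We average over $\beta$ instead.

Set
$$\kappa=\frac{23}{12},\qquad \beta_0=\frac{41}{23},\qquad M=\frac{46}{17}.$$
Let $\beta=\beta_0$ with probability $3/4$, and distribute the remaining probability over $[2,M]$ with density $\kappa/\beta^2$. This is a probability distribution because $\kappa(1/2-1/M)=1/4$. Since $\ln(23/17)<0.3023$,
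$$\mathbb E[\beta]=\frac{123}{92}+\frac{23}{12}\ln\frac{23}{17}<\kappa. \tag{2.2}$$

For $U\in\mathcal L$, let $\mu_U=\max\{\mu_i:U_i=U\}$ and $P_U=\Pr[\beta<\mu_U]$. Define
$$X_\beta=\bigcup\{U\in\mathcal L:\mu_U>\beta\}.$$
Then $S_\beta\subseteq X_\beta\subseteq V\setminus\{r\}$.

**Definition 1** A set $U\in\mathcal L$ is a *record* if $P_U>0$ and $P_U>P_W$ for every $W\in\mathcal L$ strictly containing $U$.

The *parent* $U^+$ of a record $U$ is the smallest record strictly containing it, if there is one. Its *children* are the records whose parent is $U$. Let $A_U$ be obtained from $U$ by removing its children. The sets $A_U$ are pairwise disjoint.

For a record $U$ we have $\mu_U>\beta_0$. Define
$$m_U=\min\{M,\max\{2,\mu_U\}\},\qquad y_U=\kappa/m_U.$$
The distribution of $\beta$ gives
$$P_U+y_U=\frac\kappa2+\frac34,\qquad P_U\ge\frac34,\qquad y_U\le\frac\kappa2. \tag{2.3}$$
If $U$ has no parent, we set $P_{U^+}=y_{U^+}=0$. Finally, let $\pi_U=P_U-P_{U^+}>0$. In the next two lemmas, sums over $U$ range over records.

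**Lemma 2.2** *We have $\sum_U\pi_U\,b(U)\le\sum_U y_U\,c(F\cap\delta(A_U))$.*

*Proof* Let $U$ be a record, and choose $i$ with $U_i=U$ and $\mu_i=\mu_U$. Since $b(U)\le C/\sigma_i$, we have $\mu_U b(U)\le\lambda_i$. By Lemma 2.1, $t_i\in A_U$, so $\lambda_i\le c(\delta(A_U))$. Each edge of $\delta(A_U)$ lies in $\delta(U)$ or in $\delta(W)$ for a child $W$ of $U$. Therefore
$$(\mu_U-1)\,b(U)-\sum_{W:\,W^+=U}b(W)\le c(F\cap\delta(A_U)).$$
Multiply by $y_U$ and sum over the records. The coefficient of $b(U)$ on the left becomes $(\mu_U-1)y_U-y_{U^+}$. It remains to show that
$$(\mu_U-1)y_U\ge\pi_U+y_{U^+}. \tag{2.4}$$

If $\mu_U\le2$, then $P_U=3/4$, so $U$ has no parent. In this case
$$(\mu_U-1)y_U\ge(\beta_0-1)\kappa/2=3/4=\pi_U.$$

If $\mu_U>2$, the left side of (2.4) is at least $(m_U-1)y_U=\kappa-y_U$. By (2.3), the right side equals $\kappa/2+3/4-y_U$ when $U$ has no parent, and $2y_{U^+}-y_U$ otherwise. Both are at most $\kappa-y_U$. □

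**Lemma 2.3** *We have $\mathbb E[c(\delta(X_\beta))]\le\kappa\,c(F)$.*

*Proof* Let $g(v)=\Pr[v\in X_\beta]$. This is the largest $P_U$ over the members of $\mathcal L$ containing $v$, or zero if there are none. If it is positive, the outermost set attaining it is a record. Hence $g(v)=P_U$ for $v\in A_U$, and $g(v)=0$ outside the records. Equivalently,
$$g=\sum_U\pi_U\mathbf 1_U.$$
Put $y(v)=y_U$ for $v\in A_U$, and $y(v)=0$ outside the records.

The sets $X_\beta$ are nested, so an edge $uv$ lies in $\delta(X_\beta)$ with probability $|g(u)-g(v)|$. The edges outside $F$ thus contribute at most $\sum_U\pi_Ub(U)$ to the expectation. By Lemma 2.2 and the disjointness of the sets $A_U$,
$$\mathbb E[c(\delta(X_\beta))]\le\sum_{uv\in F}c(uv)\bigl(|g(u)-g(v)|+y(u)+y(v)\bigr).$$
By (2.3), every vertex satisfies $y+g\le\kappa/2+3/4$ and $y-g\le\kappa/2-3/4$. This includes vertices outside the records, since $\kappa/2>3/4$. If $g(u)\ge g(v)$, the coefficient of $c(uv)$ is therefore
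$$\bigl(y(u)+g(u)\bigr)+\bigl(y(v)-g(v)\bigr)\le\kappa.$$
The case $g(v)\ge g(u)$ is symmetric. □

**Theorem 2.4** *Algorithm $\mathcal A_{\mathsf{RMC}}$ is a $23/12$-approximation for $\Pi_{RMC}$, for arbitrary inflation factors $\sigma_1,\dots,\sigma_k$.*

*Proof* Apply (2.1) with $X=X_\beta$ and take expectations. By (2.2) and Lemma 2.3, the cost of the algorithm is at most $\kappa\,c(F)+\kappa C=\kappa\cdot\mathsf{OPT}$. □

## 3 Two-stage Stochastic Min-Cut

For $X\subseteq V\setminus\{r\}$, define
$$Z(X)=c(\delta(X))+\sum_{i:\,t_i\notin X}w_i\lambda_i,\qquad Z^*=\min_X Z(X). \tag{3.1}$$
Buying $\delta(X)$ in the first stage gives expected total cost at most $Z(X)$. The problem of minimizing $Z$ is the surrogate of [2], written in terms of vertex sets, and it is shown there that $Z^*\le2\,\mathsf{OPT}$.

Add a source $a$ to $G$ and, for each $i$, an arc from $a$ to $t_i$ of capacity $w_i\lambda_i$. Give the original edges capacities $c$. The cut with source side $X\cup\{a\}$ then has capacity $Z(X)$. This yields the algorithm in Figure 2, which uses $k+1$ maximum flow computations to find the first stage.

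> **Algorithm $\mathcal A_{\mathsf{SMC}}$**
>
> 1. Compute $\lambda_1,\dots,\lambda_k$.
> 2. Find a set $X$ minimizing $Z$ by a minimum $a$–$r$ cut computation.
> 3. **First stage:** buy $\delta(X)$.
> 4. **Second stage, scenario $i$:** buy a minimum $r$–$t_i$ cut in $G\setminus\delta(X)$.

**Fig. 2** Algorithm for stochastic min-cut.

We will show that $Z^*\le\rho\cdot\mathsf{OPT}$. For a function $f:V\to\mathbb R_{\ge0}$, write
$$\|f\|=\sum_{uv\in E}c(uv)\,|f(u)-f(v)|.$$
The first lemma splits $Z^*$ among the scenarios so that each share can be bounded in two ways.

**Lemma 3.1** *There are $s_1,\dots,s_k\ge0$ with $\sum_i s_i=Z^*$ such that every $f:V\to\mathbb R_{\ge0}$ with $f(r)=0$ satisfies*
$$\sum_i s_i f(t_i)\le\|f\|, \tag{3.2}$$
$$s_i f(t_i)\le w_i\|f\|\qquad\text{for all }i\in[k]. \tag{3.3}$$

*Proof* Take a maximum $a$–$r$ flow, and let $s_i$ be its value on the arc of scenario $i$. Then $\sum_i s_i=Z^*$ and $s_i\le w_i\lambda_i$. By flow conservation, $\sum_{i:t_i\in Y}s_i\le c(\delta(Y))$ for every $Y\subseteq V\setminus\{r\}$.

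For $\theta\ge0$, the set $Y_\theta=\{v:f(v)>\theta\}$ avoids $r$, and
$$\|f\|=\int_0^\infty c(\delta(Y_\theta))\,d\theta.$$
Integrating the flow inequality over these sets gives (3.2). Moreover, $c(\delta(Y_\theta))\ge\lambda_i$ for $\theta<f(t_i)$. Hence $\lambda_i f(t_i)\le\|f\|$, which gives (3.3). □

### 3.1 Mapping a Truncated Tree Metric into $\ell_1$

Let $T$ be a finite tree with root $o$ and positive edge lengths, and let $\operatorname{dist}$ be its path metric. Write $d(x)=\operatorname{dist}(o,x)$. For $x\ne o$, let $x^+$ be the parent of $x$ and let $w(x)=d(x)-d(x^+)$.

The next lemma is the core of the analysis. In its application, $f_o$ is a fractional first-stage cut, and the other functions pay for the recourse.

**Lemma 3.2** *There are functions $f_x:T\to\mathbb R_{\ge0}$, one for each node $x$, all vanishing at $o$, such that*
$$f_o(x)+\frac{f_x(x)}{\min\{1,w(x)\}}\ge1\qquad\text{for all }x\ne o, \tag{3.4}$$
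$$\sum_{x\in T}|f_x(y)-f_x(y')|\le\rho\min\{1,\operatorname{dist}(y,y')\}\qquad\text{for all }y,y'\in T. \tag{3.5}$$

*Proof* Let $h=\rho/2$. For $s\ge0$, define
$$q(s)=\max\{\rho-(\rho-1)e^s,\;h\},\qquad Q(s)=\int_0^s q(u)\,du,\qquad H(s)=\min\{Q(s),h\}.$$
The function $q$ is positive and non-increasing, and $q(0)=1$. By (1.1), $(\rho-1)e^\tau=h$. Thus $q(s)=\rho-(\rho-1)e^s$ on $[0,\tau]$, and $q(s)=h$ for $s\ge\tau$.

Integration gives $Q(s)-q(s)=\rho s-1$ on $[0,\tau]$. In particular, $Q(\tau)=q(\tau)=h$. Hence $H=Q$ on $[0,\tau]$, and $H=h$ afterwards. We claim that for all $s\ge0$,
$$H(s)\le q(s),\qquad H(s)+q(s)\le\rho, \tag{3.6}$$
$$2Q(s)-H(s)-q(s)=\rho s-1. \tag{3.7}$$

On $[0,\tau]$, the identity $Q-q=\rho s-1\le0$ gives (3.7) and the first inequality of (3.6). On the same interval $(Q+q)'=2q-\rho\ge0$, so $Q+q\le Q(\tau)+q(\tau)=\rho$. For $s\ge\tau$, we have $H(s)=q(s)=h$ and $Q(s)=h+h(s-\tau)$, and all three statements follow directly.

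*Construction.* Set $f_o(y)=1-q(d(y))$. For $x\ne o$, let
$$I_x=[\,Q(d(x^+)),\;Q(d(x))\,].$$
Writing $|\cdot|$ for the length of an interval, define
$$f_x(y)=\begin{cases}\bigl|\,I_x\cap[\,Q(d(y))-h,\infty)\,\bigr| &\text{if }x\text{ lies on the path from }o\text{ to }y,\\[2pt] 0&\text{otherwise.}\end{cases}$$
All these functions are nonnegative and vanish at $o$. The intervals along the path from $o$ to $y$ tile $[0,Q(d(y))]$, and the definition retains the last stretch of length at most $h$. Consequently,
$$\sum_{x\ne o}f_x(y)=H(d(y)). \tag{3.8}$$

*Proof of (3.4).* We have $f_x(x)=\min\{|I_x|,h\}$. Since $q$ is non-increasing, $|I_x|\ge w(x)\,q(d(x))$. If $|I_x|\le h$, it follows that $f_x(x)\ge w(x)\,q(d(x))$. If $|I_x|>h$, then $Q(d(x))>h$, so $d(x)>\tau$ and $f_x(x)=h=q(d(x))$. In both cases
$$f_x(x)\ge\min\{1,w(x)\}\,q(d(x)),$$
which is (3.4).

*Proof of (3.5).* Denote the left side by $L(y,y')$, and assume $d(y)\le d(y')$. By (3.8) and (3.6),
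$$L(y,y')\le\bigl[q(d(y))+H(d(y))\bigr]+\bigl[H(d(y'))-q(d(y'))\bigr]\le\rho.$$

It remains to show that $L(y,y')\le\rho\operatorname{dist}(y,y')$. As $L$ satisfies the triangle inequality, it suffices to treat the case in which $y$ is the parent of $y'$. Put $s=d(y)$, $s'=d(y')$ and $\varphi=f_{y'}(y')$. Then $\varphi\le Q(s')-Q(s)$. The contributions to $L(y,y')$ are as follows.

- The function $f_o$ contributes $q(s)-q(s')$.
- The function $f_{y'}$ contributes $\varphi$.
- Each $x\ne o$ on the path from $o$ to $y$ has $f_x(y)\ge f_x(y')$. By (3.8), these functions together contribute $H(s)-(H(s')-\varphi)$.

All other functions vanish at both nodes. Therefore
$$L(y,y')\le q(s)-q(s')+H(s)-H(s')+2\bigl(Q(s')-Q(s)\bigr)=\rho\,(s'-s),$$
where the equality is (3.7). □

### 3.2 The Approximation Guarantee

**Theorem 3.3** *Every instance of $\Pi_{SMC}$ satisfies $Z^*\le\rho\cdot\mathsf{OPT}$. Hence $\mathcal A_{\mathsf{SMC}}$ is a $\rho$-approximation for $\Pi_{SMC}$, where $\rho<1.303$.*

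*Proof* Let $F$ be an optimal first stage, and let $\mathcal L$ be the laminar family of Section 2.1. Form the inclusion tree $T$ on $\mathcal L\cup\{V\}$, with root $o=V$. Give the edge from $U\in\mathcal L$ to its parent the length
$$w(U)=\sum_{i:\,U_i=U}w_i>0.$$
For $v\in V$, let $N(v)$ be the smallest member of $\mathcal L\cup\{V\}$ containing $v$. Then $N(r)=o$, and Lemma 2.1 gives $N(t_i)=U_i$.

For an edge $uv$, put
$$\Delta(uv)=\operatorname{dist}(N(u),N(v))=\sum_{i:\,uv\in\delta(U_i)}w_i.$$
Since $\lambda_i^F=c(\delta(U_i)\setminus F)$,
$$\mathsf{OPT}=c(F)+\sum_{uv\in E\setminus F}c(uv)\,\Delta(uv)\ \ge\ \sum_{uv\in E}c(uv)\min\{1,\Delta(uv)\}. \tag{3.9}$$

Take the functions $f_x$ of Lemma 3.2, and define $g_x(v)=f_x(N(v))$. Each $g_x$ is nonnegative and vanishes at $r$. By (3.5) and (3.9),
$$\sum_{x\in T}\|g_x\|\le\rho\cdot\mathsf{OPT}. \tag{3.10}$$

Take the numbers $s_i$ of Lemma 3.1, and let $s(U)=\sum_{i:U_i=U}s_i$. Applying (3.2) to $g_o$ gives
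$$\sum_{U\in\mathcal L}s(U)\,f_o(U)\le\|g_o\|. \tag{3.11}$$
Now fix $U\in\mathcal L$. Applying (3.2) to $g_U$ gives $s(U)f_U(U)\le\|g_U\|$. Summing (3.3) for $g_U$ over the scenarios with $U_i=U$ gives $s(U)f_U(U)\le w(U)\|g_U\|$. Together these yield
$$s(U)\,\frac{f_U(U)}{\min\{1,w(U)\}}\le\|g_U\|. \tag{3.12}$$

Combining (3.4), (3.11), (3.12) and (3.10), we obtain
$$Z^*=\sum_{U\in\mathcal L}s(U)\le\sum_{U\in\mathcal L}s(U)\left(f_o(U)+\frac{f_U(U)}{\min\{1,w(U)\}}\right)\le\sum_{x\in T}\|g_x\|\le\rho\cdot\mathsf{OPT}.$$
The solution returned by the algorithm costs at most $Z^*$. □

**Remark 3.4** The guarantee also holds for the LP-based algorithm of [2]. Its LP minimizes $\sum_{uv}c(uv)x_{uv}+\sum_iw_i\lambda_i(1-y_i)$ over $x,y$ with entries in $[0,1]$, subject to every $r$–$t_i$ path having $x$-length at least $y_i$. The algorithm then buys a minimum cut separating $\{t_i:y_i\ge1/2\}$ from $r$.

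Given an optimal $(x,y)$, let $f(v)$ be the $x$-distance from $r$ to $v$, truncated at 1. Then $|f(u)-f(v)|\le x_{uv}$ and $y_i\le f(t_i)$. Hence the LP value is at least $\int_0^1Z(\{f\ge\theta\})\,d\theta\ge Z^*$. It is also at most $Z^*$, so equality holds throughout.

It follows that $y_i=f(t_i)$ whenever $\lambda_i>0$. Also, each set $\{f\ge\theta\}$ with $0<\theta\le1$ occurs for an interval of thresholds of positive length, and so it minimizes $Z$. The rounded solution therefore costs at most $Z(\{f\ge1/2\})=Z^*$.

### 3.3 A Tight Example

**Theorem 3.5** *For every $\rho'<\rho$, there is an instance of $\Pi_{SMC}$ on a cycle, with a uniform inflation factor greater than 1, on which $\mathcal A_{\mathsf{SMC}}$ returns a solution of cost $Z^*>\rho'\cdot\mathsf{OPT}$.*

*Proof* Fix an integer $n\ge1$ and consider the cycle
$$r,\;v_n,\dots,v_0,\;v_0',\dots,v_n',\;r.$$
Write $v_{n+1}=v'_{n+1}=r$. The middle edge $v_0v_0'$ costs 1. For $0\le j\le n$, the edges $v_jv_{j+1}$ and $v_j'v_{j+1}'$ each cost
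$$C_j=2e^{\tau j/n}-1.$$
Every vertex other than $r$ is a terminal. Since $1=C_0\le C_1\le\dots\le C_n$, the minimum cut separating $v_j$ from $r$ costs $C_j+1$, and the same holds for $v_j'$.

Put $\omega_0=1/2$ and $\omega_j=1-e^{-\tau/n}$ for $j\ge1$. With $C_{-1}=0$,
$$\omega_j(C_j+1)=C_j-C_{j-1}\qquad(0\le j\le n). \tag{3.13}$$
For small $\varepsilon>0$, give the scenarios of $v_j$ and $v_j'$ the weight $w_i=(1-\varepsilon)\omega_j$. The total weight $W$ exceeds 1, and these weights are realized by $\sigma_i=W$ and $p_i=w_i/W$.

By (3.13), all terminals can simultaneously send their amounts $\omega_j(C_j+1)$ to $r$ along their own halves of the cycle, within the capacities $c$. Thus every nonempty $X\subseteq V\setminus\{r\}$ has $c(\delta(X))>\sum_{i:t_i\in X}w_i\lambda_i$. The empty set is therefore the unique minimizer of $Z$. The algorithm buys nothing in the first stage and pays
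$$Z^*=2(1-\varepsilon)C_n.$$

Suppose instead that we buy the middle edge. Then each of $v_j$ and $v_j'$ can be separated from $r$ by one further edge of cost $C_j$. Using (3.13),
$$\mathsf{OPT}\le1+2\sum_{j=0}^n\omega_jC_j=1+2C_n-2\sum_{j=0}^n\omega_j=2C_n-2n\bigl(1-e^{-\tau/n}\bigr).$$
By (1.1), $C_n=2e^\tau-1=\tau/(1-\tau)$. As $n\to\infty$ and $\varepsilon\to0$, the resulting lower bound on $Z^*/\mathsf{OPT}$ tends to
$$\frac{C_n}{C_n-\tau}=\frac1\tau=\rho.$$
□

## 4 Conclusions

For undirected graphs with explicitly listed single-terminal scenarios and arbitrary inflation factors, we have proved a factor of $\rho<1.303$ for stochastic min-cut and $23/12$ for robust min-cut.

Theorem 3.5 shows that a better stochastic guarantee requires going beyond the surrogate (3.1). A natural next step is to account for the help that first-stage edges give to terminals that remain connected to the root. We have not shown that $23/12$ is tight for the robust algorithm, and we leave the approximation thresholds of both problems open.
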